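# Sharp bounds on finite-dimensional dynamic extensions for the approximate decoupling of hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic extension by transport equations is known to decouple the distal outputs of a heterodirectional hyperbolic system. This paper asks what a linear time-invariant state feedback with only $N$ ODE states can achieve. The outputs are split into $q$ groups, and the cross-coupling relative to the direct response must not exceed a level $\gamma<1/\sqrt{q-1}$ at any frequency. A spectral quantity of the plant is shown to bound from below the number of non-minimum-phase zeros of the controller, and hence $N$. Outside a discrete set of levels, the bound on the zeros is attained for every $q$, and the bound on $N$ is attained for $q=2$. For two inputs, the least order is then the number of singular values of a Volterra operator between $\gamma$ and $1/\gamma$. For complete decoupling of any number of outputs and $C^2$ coefficients, $\gamma$ times the least order tends to an explicit constant as $\gamma\to0$. All constructed controllers are exponentially stabilizing.

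## 1 Introduction

A finite-dimensional system that cannot be decoupled by static state feedback can often be decoupled after a few integrators are added [16], and the smallest such extension is a classical object of study [4]. For hyperbolic PDEs, Gehring, Deutscher and Irscheid [9] developed the corresponding idea, starting from the backstepping design in [17]. They add transport equations that delay the fast channels until all transport velocities agree, and thereby decouple the boundary values opposite to the actuation exactly. They also state, without proof, that static feedback cannot do this. Their controller state is infinite-dimensional. This raises the question of how much cross-coupling is unavoidable if the extension is omitted or replaced by $N$ ODE states.

Later work on this system class treats controller forms [5], strict-feedback forms [8] and minimal control times (see the survey [12]), but does not appear to address this question. The closest quantitative results come from $H^\infty$ theory. The theorem of Adamjan, Arov and Krein [1] relates approximation with $N$ free poles to Hankel singular values. For delay systems, these values govern sensitivity minimization [7] and the rate of rational approximation [10]. Bounds on the interaction caused by non-minimum-phase zeros of finite-dimensional plants are given in [14]. These results do not yield the least order of a decoupling state feedback. No closed-loop transfer matrix is prescribed here, and the controller may use the infinite-dimensional plant state as memory at no cost.

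Let $N(\gamma)$ be the least order that keeps the interaction between $q$ groups of outputs at or below $\gamma<1/\sqrt{q-1}$. This paper proves the following.

- Every controller that achieves the level $\gamma$ has at least $d(\gamma)$ non-minimum-phase zeros, where $d(\gamma)$ is computed from the plant (Theorem 3). This number is attained outside a discrete set of levels (Theorem 6).
- For two groups and the same levels, $N(\gamma)=d(\gamma)$ (Theorem 7).
- For complete decoupling and $C^2$ coefficients, $\gamma N(\gamma)\to\kappa$ as $\gamma\to0$ (Theorem 10). The constant $\kappa$ depends only on the transport times and on the coefficients at the unactuated boundary. If $\kappa>0$, no finite-dimensional extension decouples exactly.

The use of maximal definite subspaces and $J$-spectral factorization follows Ball and Helton [2]. For two inputs and a triangular closed loop, the singular values in Corollary 8 are the ones suggested by [1].

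Section 2 defines the controllers and the interaction measure. The lower bound is derived in Section 3, and Section 4 constructs controllers that match it. Section 5 evaluates the results for a closed-form example and for the example of [9].

*Notation:* Let $\mathcal L=L^2(\mathbb R)^m$, with norm $\|\cdot\|$. Its subspaces of functions supported in $\pm t\ge0$ are $\mathcal L_\pm$, with orthogonal projections $[\cdot]_\pm$. Spaces are complexified where needed. Convolution operators are identified with their transfer matrices, and $X^*$ is the conjugate transpose on the imaginary axis. Such an operator is anticausal if it preserves $\mathcal L_-$. The set $\mathcal W$ consists of the transforms $\hat g$ of real matrix kernels $g\in L^1\cap L^2$, and $\mathcal W_+$ of those with $g(t)=0$ for $t<0$. All-pass functions are real, rational and stable.

## 2 Problem statement

As in [9], consider

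$$
\begin{aligned}
\partial_t x(z,t)&=\Lambda(z)\partial_z x(z,t)+A(z)x(z,t),\\
x_+(0,t)&=Q_0x_-(0,t),\\
x_-(1,t)&=Q_1x_+(1,t)+u(t),\qquad y(t)=x_-(0,t)
\end{aligned}\tag{1}
$$

for $z\in[0,1]$. The state $x=\operatorname{col}(x_-,x_+)$ has $n=m+n_+$ components, where $m=n_-\ge2$. The matrix $\Lambda=\operatorname{diag}(\lambda_1^-,\dots,\lambda_m^-,-\lambda_1^+,\dots,-\lambda_{n_+}^+)$ is $C^1$, with $\lambda_1^\pm>\dots>\lambda^\pm_{n_\pm}>0$. The matrix $A=[a_{ij}]$ is continuous and has zero diagonal.

A *controller of order* $N\ge0$ with new input $v(t)\in\mathbb R^m$ has the form

$$
\dot\eta=A_c\eta+\mathcal Bx+B_cv,\qquad u=C_c\eta+\mathcal Kx+D_cv,\qquad \eta(t)\in\mathbb R^N. \tag{2}
$$

Here $\mathcal B$ and $\mathcal K$ are arbitrary bounded linear maps on $H^1(0,1)^n$, so integrals and point values of the state are allowed. The *zeros* of the controller are the roots of $\det\Sigma$, counted with multiplicity, where

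$$
\Sigma(s)=\begin{bmatrix}sI-A_c&-B_c\\ C_c&D_c\end{bmatrix}.
$$

Those with $\operatorname{Re}s>0$ are called non-minimum-phase.

Let $\mathcal D=C_c^\infty(0,\infty)^m$. The controller is *admissible* if

- for each $v\in\mathcal D$, the closed loop has exactly one solution in $C^\infty(\mathbb R;H^1(0,1)^n\times\mathbb R^N)$ that vanishes for $t\le0$, and
- the resulting map $v\mapsto y$ is injective and takes values in $\mathcal L$.

Split the indices $1,\dots,m$ into $q\ge2$ nonempty groups, with coordinate projections $P_1,\dots,P_q$. The *interaction is at most* $\gamma$ if

$$
\|(I-P_j)y\|\le\gamma\|P_jy\|\quad\text{whenever }v=P_jv\in\mathcal D,\qquad j=1,\dots,q. \tag{3}
$$

*Complete decoupling* refers to $P_j=e_je_j^\top$. For a stable closed-loop transfer matrix $T$, (3) then reads $\sum_{i\ne j}|T_{ij}(\mathrm i\omega)|^2\le\gamma^2|T_{jj}(\mathrm i\omega)|^2$. This is a Euclidean form of Rosenbrock's column dominance [18]. It cannot be met merely by attenuating the components of $v$.

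Among the admissible controllers satisfying (3), let $N(\gamma)$ be the least order and $Z(\gamma)$ the least number of non-minimum-phase zeros. Throughout,

$$
0<\gamma<\frac1{\sqrt{q-1}},\qquad \alpha=\frac1{1+\gamma^2}. \tag{4}
$$

Admissibility does not require internal stability. All controllers constructed below do, however, stabilize (1) exponentially in $L^2(0,1)^n\times\mathbb R^N$.

## 3 Lower bound for finite-dimensional extensions

### 3.1 Preliminary backstepping transformation

The following is proved in [13, Sec. 2] (see also [9, Sec. 3.1]). There is a bounded kernel $K$ with

$$
\Lambda(z)\partial_zK+\partial_\zeta(K\Lambda(\zeta))=KA(\zeta),\qquad K(z,z)\Lambda(z)-\Lambda(z)K(z,z)=A(z) \tag{5}
$$

such that the boundedly invertible transformation $\tilde x(z)=x(z)-\int_0^zK(z,\zeta)x(\zeta)\,\mathrm d\zeta$ maps (1) into

$$
\partial_t\tilde x=\Lambda\partial_z\tilde x+A_0(z)y,\qquad \tilde x_+(0)=Q_0y,\qquad \tilde x_-(1)=\tilde u,\qquad y=\tilde x_-(0). \tag{6}
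$$

The new input is $\tilde u=u+Q_1x_+(1)-\int_0^1[I\;\,0]K(1,\zeta)x(\zeta)\,\mathrm d\zeta$. The upper $m\times m$ block of $A_0(z)=K(z,0)\Lambda(0)\operatorname{col}(I,Q_0)$ is strictly lower triangular, so (6) is a cascade that is finite-time stable for $\tilde u=0$. If $\Lambda$ and $A$ are $C^2$, then $K$ can be chosen such that $A_0$ is $C^1$ with bounded derivative.

Set $\phi_i(z)=\int_0^z\mathrm d\zeta/\lambda_i^-(\zeta)$ and $\tau_i=\phi_i(1)$, so that $\tau_1<\dots<\tau_m$. For $i,j\le m$, define

$$
\xi_i(\phi_i(z),t)=\tilde x_i(z,t),\qquad k_{ij}(\phi_i(z))=[A_0(z)]_{ij},
$$

and extend $k_{ij}$ by zero outside $[0,\tau_i]$. Integration along the characteristics gives

$$
\xi_i(\theta,t)=y_i(t+\theta)-\sum_{j<i}\int_0^\theta k_{ij}(\theta-r)\,y_j(t+r)\,\mathrm dr,\qquad \tilde u_i(t)=\xi_i(\tau_i,t). \tag{7}
$$

Hence $y=G\tilde u$, where

$$
G=(I-\hat k)^{-1}\Delta,\qquad \Delta(s)=\operatorname{diag}(e^{-s\tau_1},\dots,e^{-s\tau_m}).
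$$

Since $\hat k$ is nilpotent, $G$ is causal and boundedly invertible on $\mathcal L$. The square-integrable outputs that can be produced from rest form the closed subspace

$$
\mathcal M=G\mathcal L_+=\{y\in\mathcal L_+:\ y_i=(k*y)_i\text{ on }(0,\tau_i),\ i=1,\dots,m\}. \tag{8}
$$

This space does not depend on the choice of $K$.

### 3.2 Idea of the bound

For $m=2$, (8) says that $y=0$ before $\tau_1$ and that $y$ is free after $\tau_2$. In between, after a shift of time, $y_2=Vy_1$ with

$$
(Vf)(t)=\int_0^tk_{21}(t-r)f(r)\,\mathrm dr\quad\text{on }L^2(0,\tau_2-\tau_1). \tag{9}
$$

Let $s_1\ge s_2\ge\dots$ be the singular values of $V$. In the $l$-th singular direction, $\|y_2\|=s_l\|y_1\|$. This direction is an acceptable response to $v_1$ if $s_l\le\gamma$, and to $v_2$ if $s_l\ge1/\gamma$. Otherwise it is acceptable for neither input.

The extension in [9] delays the first input and thus removes the whole interval $(\tau_1,\tau_2)$ from the responses. A controller of order $N$ turns out to remove at most $N$ dimensions. This suggests that each singular value in $(\gamma,1/\gamma)$ costs one state. The next section makes this count rigorous.

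### 3.3 Derivation of the bound

Let $R_{\mathrm e}$ and $R_{\mathrm l}$ restrict each component $y_i$ to its early part $(0,\tau_i)$ and its late part $(\tau_i,\infty)$, respectively. The operator $\mathcal Vy=R_{\mathrm e}(k*y)$ is Hilbert–Schmidt on $\mathcal L_+$, and (8) reads $R_{\mathrm e}y=\mathcal Vy$. By triangularity, this equation can be solved for $R_{\mathrm e}y$. Thus $\mathcal M$ is the graph of a compact operator over $R_{\mathrm l}\mathcal L_+$, and the orthogonal projection $\Pi$ onto $\mathcal M$ differs from $R_{\mathrm l}$ by a compact operator.

Define the self-adjoint operators

$$
C_j=\Pi P_j|_{\mathcal M},\qquad 0\le C_j\le I,\qquad \textstyle\sum_jC_j=I.
$$

As $P_j$ commutes with $R_{\mathrm l}$, the operator $C_j-C_j^2$ is compact. The spectrum of $C_j$ in $(0,1)$ therefore consists of isolated eigenvalues of finite multiplicity. A level $\gamma$ is *regular* if $\alpha$ is not an eigenvalue of any $C_j$. The other levels can accumulate only at $0$.

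Let $\mathcal S_j$ be the spectral subspace of $C_j$ for $[\alpha,1]$, with orthogonal projection $\Pi_j$, and set

$$
d(\gamma)=\dim\big(\mathcal M\ominus(\mathcal S_1+\dots+\mathcal S_q)\big). \tag{10}
$$

This number is finite. Indeed, it is the dimension of $\ker\sum_j\Pi_j$, and $\sum_j\Pi_j-I=\sum_j(\Pi_j-C_j)$ is compact. The inequality in (3) states that $y$ lies in the closed cone

$$
\mathcal C_j=\{y\in\mathcal M:\langle(C_j-\alpha)y,y\rangle\ge0\}.
$$

**Lemma 1 (Outputs removed by a controller).** *An admissible controller satisfies $\det\Sigma\not\equiv0$. If it has $Z$ non-minimum-phase zeros, then the closure of its set of closed-loop outputs has codimension at most $Z$ in $\mathcal M$.*

*Proof.* The controller equations are equivalent to

$$
\Sigma(\mathrm d_t)\operatorname{col}(\eta,v)=f,\qquad f=\operatorname{col}(\mathcal Bx,\,u-\mathcal Kx). \tag{11}
$$

If $\det\Sigma\equiv0$, then $\Sigma$ has a nonzero polynomial null vector. Its $v$-part is nonzero because $\det(sI-A_c)\not\equiv0$. Applying this vector to a nonzero test function gives a closed-loop solution with $x=0$ and $v\ne0$, which contradicts injectivity.

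Now let $\tilde u\in\mathcal D$. The response of (6) from rest is smooth in $t$ and has compact support in $t>0$. By the PDE in (1), $x$ is smooth in $t$ with values in $H^1(0,1)^n$. The map $\tilde u\mapsto f$ is continuous and time-invariant, and it has finite memory. It is therefore a convolution with a compactly supported matrix distribution.

By the Smith form of $\Sigma$, (11) has a solution in $C_c^\infty(0,\infty)^{N+m}$ if and only if $\int\psi^\top f\,\mathrm dt=0$ for all solutions of $\Sigma^\top(-\mathrm d_t)\psi=0$. A zero $s_0$ of multiplicity $\mu$ contributes $\mu$ independent solutions, each a polynomial times $e^{-s_0t}$. Moving the convolution onto $\psi$ preserves this form. The conditions thus say that $\tilde u$ annihilates a finite-dimensional space $\mathcal E$ of exponential polynomials, to which $s_0$ contributes at most $\mu$ dimensions.

Let $\mathcal D_0\subset\mathcal D$ be the annihilator of $\mathcal E$. By uniqueness, every element of $G\mathcal D_0$ is a closed-loop output. A function in $\mathcal L_+$ that is orthogonal to $\mathcal D_0$ agrees on $t>0$ with an element of $\mathcal E$. Being square integrable, it contains only terms with $\operatorname{Re}s_0>0$. Hence the closure of $\mathcal D_0$ has codimension at most $Z$ in $\mathcal L_+$. Since $G:\mathcal L_+\to\mathcal M$ is an isomorphism, the claim follows. □

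The next lemma uses a standard fact [15, Sec. IV.5]: along a norm-continuous path of operators that are bounded below, the codimension of the range is constant.

**Lemma 2 (Deformation).** *Let $\mathcal N_j\subset\mathcal C_j$, $j=1,\dots,q$, be closed subspaces. Then $\Pi_j$ is bounded below on $\mathcal N_j$. The sums $\sum_j\mathcal N_j$ and $\sum_j\Pi_j\mathcal N_j$ are closed and have the same codimension in $\mathcal M$.*

*Proof.* For $y^j\in\mathcal C_j$, the triangle and Cauchy–Schwarz inequalities give

$$
\sqrt q\,\Big\|\sum_jy^j\Big\|\ge\sum_i\Big\|P_i\sum_jy^j\Big\|\ge\big(1-\gamma\sqrt{q-1}\big)\sum_j\|P_jy^j\|, \tag{12}
$$

and $\|P_jy^j\|^2\ge\alpha\|y^j\|^2$.

Choose $\alpha'\in(0,\alpha)$ such that no $C_j$ has spectrum in $(\alpha',\alpha)$. Then every $y\in\mathcal C_j$ satisfies

$$
\alpha\|y\|^2\le\langle C_jy,y\rangle\le\|\Pi_jy\|^2+\alpha'\|y\|^2,
$$

which proves the first claim.

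For $\sigma\in[0,1]$, the vector $\Pi_jy+\sigma(I-\Pi_j)y$ remains in $\mathcal C_j$, because only the negative part of the quadratic form is scaled down. Its norm is at least $\|\Pi_jy\|$. By (12), the operators

$$
\mathcal N_1\times\dots\times\mathcal N_q\to\mathcal M,\qquad (y^j)\mapsto\sum_j\big(\Pi_j+\sigma(I-\Pi_j)\big)y^j
$$

are therefore bounded below for all $\sigma\in[0,1]$. Their ranges at $\sigma=1$ and $\sigma=0$ are the two sums. □

### 3.4 Resulting bound

**Theorem 3 (Lower bound).** *For every level satisfying (4),*

$$
N(\gamma)\ge Z(\gamma)\ge d(\gamma).
$$

*Proof.* The first inequality follows from $\deg\det\Sigma\le N$. Take an admissible controller that satisfies (3) and has $Z$ non-minimum-phase zeros. Let $\mathcal N_j\subset\mathcal C_j$ be the closure of its responses to the inputs $v=P_jv$. By Lemma 2, $\sum_j\mathcal N_j$ is closed, so its codimension is at most $Z$ by Lemma 1. Again by Lemma 2, this codimension equals that of $\sum_j\Pi_j\mathcal N_j\subset\sum_j\mathcal S_j$, which is at least $d(\gamma)$. □

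**Remark 4.** Suppose that chains of integrators or first-order lags are placed at the inputs and combined with a regular static feedback of the extended state. Then $\det\Sigma$ is constant. Whatever their length, such chains reach no level with $d(\gamma)\ge1$. This applies in particular to an upwind semidiscretization of the input delays in [9]. △

## 4 Controllers that attain the bound

Two classical factorizations are used.

**(F1)** (Gohberg and Krein [11].) Let $J$ be an invertible matrix and $g\in L^1$. If $w\mapsto[(J+\hat g)w]_+$ is invertible on $\mathcal L_+$, then $J+\hat g=X_-JX_+$, where $X_\pm-I$ and $X_\pm^{-1}-I$ have $L^1$ kernels supported in $\pm t\ge0$. The factors are unique.

**(F2)** Let $U\in I+\mathcal W_+$ be invertible at every point of the imaginary axis. Then $U=BW$, where $B$ is all-pass, $B(\infty)=I$ and $W^{\pm1}\in I+\mathcal W_+$. The McMillan degree of $B$ equals both the number of zeros of $\det U$ in $\operatorname{Re}s>0$ and the codimension of $U\mathcal L_+$ in $\mathcal L_+$.

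The second is the inner-outer factorization. It is obtained by dividing out the finitely many zeros and applying Wiener's lemma. Square integrability of the kernels is preserved because $L^1\cap L^2$ is a convolution ideal in $L^1$.

### 4.1 Least number of non-minimum-phase zeros

Set $J_j=P_j-\alpha I$.

**Lemma 5 (Precompensator).** *Let $\gamma$ be regular. There exist $X_j$ with $X_j^{\pm1}\in I+\mathcal W_+$ and*

$$
G^*J_jG=X_j^*J_jX_j. \tag{13}
$$

*The matrix $U_0=\sum_jX_j^{-1}P_j$ is invertible on the imaginary axis and satisfies*

$$
(GU_0P_j)^*J_j(GU_0P_j)=(1-\alpha)P_j. \tag{14}
$$

*Moreover, $U_0\mathcal L_+$ has codimension $d(\gamma)$ in $\mathcal L_+$.*

*Proof.* Since $\Delta^*J_j\Delta=J_j$, one has $G^*J_jG=J_j+\hat g$ with $\hat g\in\mathcal W$. The associated operator in (F1) is congruent to $C_j-\alpha$ through the isomorphism $G:\mathcal L_+\to\mathcal M$. It is therefore invertible. Uniqueness in (F1) shows that the factors have real kernels and are adjoint to each other, which gives (13).

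From $X_j=J_j^{-1}(X_j^*)^{-1}(J_j+\hat g)$, the kernel of $X_j-I$ is the causal part of the kernel of $J_j^{-1}(X_j^*)^{-1}\hat g$. It is thus square integrable, and $X_j^{\pm1}\in I+\mathcal W_+$.

Equation (14) follows from (13). If $U_0(\mathrm i\omega)a=0$ for some $a\in\mathbb C^m$, then (12), applied in $\mathbb C^m$ to the vectors $GU_0P_ja$, shows that they all vanish. By (14), $a=0$.

The closed subspaces $\mathcal N_j=GX_j^{-1}P_j\mathcal L_+$ lie in $\mathcal C_j$, and their sum is $GU_0\mathcal L_+$. By Lemma 2, it remains to prove that the closed subspace $\Pi_j\mathcal N_j$ is all of $\mathcal S_j$.

Otherwise, some nonzero $h\in\mathcal S_j$ is orthogonal to $\mathcal N_j$. By regularity, $h=(C_j-\alpha)y$ with $y\in\mathcal S_j$ and $\langle J_jy,y\rangle>0$. Write $y=GX_j^{-1}w$ with $w\in\mathcal L_+$. Then (13) yields

$$
0=\langle h,GX_j^{-1}P_jw\rangle=\langle J_jy,GX_j^{-1}P_jw\rangle=(1-\alpha)\|P_jw\|^2.
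$$

Hence $\langle J_jy,y\rangle=\langle J_jw,w\rangle=-\alpha\|w\|^2\le0$, a contradiction. □

**Theorem 6 (Least number of zeros).** *For any number of groups and every regular level satisfying (4), $Z(\gamma)=d(\gamma)$. The minimum is attained by an exponentially stabilizing controller.*

*Proof.* By (F2), $\det U_0$ has $d(\gamma)$ zeros in $\operatorname{Re}s>0$. Approximate the kernel of $U_0-I$ in $L^1$ by real decaying exponential polynomials. This gives a stable rational matrix $U$ that is uniformly close to $U_0$ in the closed right half-plane.

If the error is small enough, (14) implies $(GUP_j)^*J_j(GUP_j)\ge0$, and Rouché's theorem preserves the number of zeros. The controller $\tilde u=Uv$, realized with a Hurwitz matrix $A_c$, therefore satisfies (3). It forms an exponentially stable cascade with (6), and $\det\Sigma=\det(sI-A_c)\det U$. Theorem 3 completes the proof. □

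### 4.2 Least order for two groups

The rational approximation just used may need many states. For two groups they can be saved, because the minimum-phase part of a suitable precompensator can be realized by static feedback.

**Theorem 7 (Least order).** *Let $q=2$ and let $\gamma\in(0,1)$ be regular. Then*

$$
N(\gamma)=d(\gamma)=\#\{\text{eigenvalues of }C_1\text{ in }(1-\alpha,\alpha)\},
$$

*counted with multiplicity. The minimum is attained by an all-pass extension and a bounded static feedback of the extended state of (6). The closed loop is exponentially stable.*

*Proof.* The formula for $d(\gamma)$ follows from $C_2=I-C_1$. By Theorem 3, it suffices to construct the controller.

*Step 1: A closed loop with anticausal inverse.* Set $Y=P_1X_2+P_2X_1$. If $Y(\mathrm i\omega)a=0$, then $X_ja=P_jX_ja$ for $j=1,2$, and (13) gives $(Ga)^*J_j(Ga)\ge0$ for both $j$. Since $J_1+J_2=(1-2\alpha)I$ is negative definite, $a=0$. Therefore

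$$
YU_0=P_1X_2X_1^{-1}P_1+P_2X_1X_2^{-1}P_2
$$

is block diagonal and invertible on the imaginary axis. Apply (F2) to each block to obtain $YU_0=B_0W_0$, and set $U=U_0W_0^{-1}$.

As $W_0$ commutes with $P_j$, the transfer matrix $GU$ satisfies (3) by (14). Also $U\mathcal L_+=U_0\mathcal L_+$. Finally,

$$
(GU)^{-1}=B_0^*\,YG^{-1},\qquad X_jG^{-1}=J_j^{-1}(X_j^*)^{-1}G^*J_j,
$$

where the second identity is (13). Hence $(GU)^{-1}$ is anticausal.

*Step 2: The dynamic extension.* Factor $U=BW$ by (F2). Then $B$ has degree $d(\gamma)$. Take a minimal realization

$$
\dot\eta=\bar A\eta+\bar Bw,\qquad \tilde u=\bar C\eta+w \tag{15}
$$

of $B$ as the extension. It remains to realize $w=Wv$ by static feedback.

*Step 3: The static feedback.* For $w\in\mathcal L$, let $\eta$ be the square-integrable solution of (15), and let $\xi$ be given by (7) with $y=GBw$. The map $\mathcal Rw=(\xi(\cdot,0),\eta(0))$ is bounded and depends only on $[w]_-$. Its $\xi$-component is surjective, because $GB$ is invertible on $\mathcal L$ and (7) at $t=0$ can be solved successively for $y_1,\dots,y_m$. The range of $\mathcal R$ thus has finite codimension and is closed.

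Write $W^{-1}=I+\hat g$. Since $g\in L^2$, the function $g*w$ is continuous. The map $\ell(w)=(g*w)(0)$ is bounded and depends only on $[w]_-$.

Suppose that $w\in\mathcal L_-$ and $\mathcal Rw=0$. Then the state $(\xi,\eta)$ vanishes at $t=0$ and the input vanishes afterwards, so $y\in\mathcal L_-$. By Step 1,

$$
w+g*w=(GU)^{-1}y\in\mathcal L_-.
$$

Thus $g*w=0$ for $t>0$, and $\ell(w)=0$ by continuity. This proves $\ker\mathcal R\subset\ker\ell$. By the open mapping theorem, $\ell=\mathcal F\mathcal R$ with a bounded map $\mathcal F$. Apply the feedback

$$
w(t)=v(t)-\mathcal F\big(\xi(\cdot,t),\eta(t)\big). \tag{16}
$$

Together with (15) and the definition of $\tilde u$, this is a controller (2) of order $d(\gamma)$.

*Step 4: The closed loop.* The cascade (6), (15) is exponentially stable for $w=0$. Let $f_0\in\mathcal L_+$ result from applying $\mathcal F$ to its free response. By time invariance, $\mathcal F$ maps the forced response to $g*w$. Hence (16) is equivalent to $w+g*w=v-f_0$, that is, to $w=W(v-f_0)$.

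The closed loop is therefore well posed, with transfer matrix $GBW=GU$. For $v=0$ and any initial state, $w$ is square integrable in time, and so is the full state. Exponential stability follows from Datko's theorem [3]. □

**Corollary 8 (Two inputs).** *Let $m=2$ and $0<\gamma<1$, and let $s_l$ be the singular values of (9). Then*

$$
N(\gamma)\ge\#\{l:\ \gamma<s_l<1/\gamma\},
$$

*with equality if neither $\gamma$ nor $1/\gamma$ is a singular value. If $s_1<1$, the infimal interaction of admissible controllers of order at most $N$ is $s_{N+1}$.*

*Proof.* The space $\mathcal M$ is the orthogonal sum of $L^2(\tau_2,\infty)^2$ and the graph of $V$. On the first summand, $C_1$ is a projection. On the second, it is similar to $(I+V^*V)^{-1}$. Its eigenvalues in $(0,1)$ are therefore the numbers $1/(1+s_l^2)$ with $s_l>0$. Now apply Theorems 3 and 7. □

### 4.3 Complete decoupling

Let $P_j=e_je_j^\top$, and let $\Lambda$ and $A$ be $C^2$. For $j<i\le m$, define

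$$
c_{ij}=\bigg[\frac{\lambda_j^-a_{ij}}{\lambda_j^--\lambda_i^-}+\sum_{l=1}^{n_+}\frac{\lambda_l^+a_{i,m+l}}{\lambda_l^++\lambda_i^-}[Q_0]_{lj}\bigg]_{z=0}. \tag{17}
$$

Then $k_{ij}(0)=c_{ij}$. Indeed, for the entries $K_{ij}$ and $K_{i,m+l}$, the characteristic of (5) through $(z,0)$ meets the diagonal after a length $O(z)$. Their limits as $z\to0$ are thus the diagonal values prescribed in (5). Set

$$
h_i=\tau_i-\tau_{i-1},\qquad \rho_{ij}=\Big(\sum_{l=i}^mc_{lj}^2\Big)^{1/2},\qquad \kappa=\frac1\pi\sum_{j<i}h_i\,\rho_{ij}. \tag{18}
$$

The extension in [9] delays input $j$ by $h_{j+1}+\dots+h_m$ at all frequencies. The construction below provides the portion $h_i$ only up to a frequency of about $\rho_{ij}/\gamma$. It uses the following building block.

**Lemma 9 (All-pass section).** *Given $h,\Omega,\varepsilon>0$, there are a scalar all-pass $\beta$, with $\beta(\mathrm ip)=e^{-\mathrm i\varphi(p)}$, and a number $\mu>0$ such that*

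$$
\varphi'>0\text{ on }\mathbb R,\qquad \mu\varphi'>h\text{ on }[-\Omega,\Omega],\qquad \mu\deg\beta\le h\Omega/\pi+\varepsilon.
$$

*Proof.* Choose $\bar h>h$ and $\bar\Omega>\Omega$ with $\bar h\bar\Omega\le h\Omega+\pi\varepsilon$. Let $p_1,\dots,p_M$ be the midpoints of $M$ equal parts of $[-\bar\Omega,\bar\Omega]$. For $a>0$, set

$$
\beta(s)=\prod_{l=1}^M\frac{s-a-\mathrm ip_l}{s+a-\mathrm ip_l},\qquad \mu=\frac{\bar h\bar\Omega}{\pi M}.
$$

Then $\varphi'(p)=\sum_l2a/(a^2+(p-p_l)^2)$. As $M\to\infty$, uniformly on $[-\Omega,\Omega]$,

$$
\mu\varphi'(p)\to\frac{\bar h}\pi\int_{-\bar\Omega}^{\bar\Omega}\frac{a\,\mathrm dr}{a^2+(p-r)^2}.
$$

This limit tends to $\bar h$ uniformly on $[-\Omega,\Omega]$ as $a\to0$. Choose first $a$ and then $M$. □

**Theorem 10 (Asymptotically least order).** *For complete decoupling and $\Lambda,A\in C^2$,*

$$
\lim_{\gamma\to0}\gamma N(\gamma)=\lim_{\gamma\to0}\gamma Z(\gamma)=\kappa.
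$$

*The limit is attained by exponentially stabilizing controllers whose closed-loop transfer matrices satisfy $|T_{jj}(\mathrm i\omega)|=1$ for all $j$ and $\omega$. If some $c_{ij}\ne0$, no admissible controller of finite order decouples exactly.*

Since $Z\le N$, it suffices to bound $Z$ from below and $N$ from above.

*Proof of $\liminf\gamma Z(\gamma)\ge\kappa$.* Take an admissible controller with interaction at most $\gamma$ and with $Z$ non-minimum-phase zeros. Let $\mathcal N_j$ be as in the proof of Theorem 3. All implied constants in this part depend only on the plant.

Write $y\in\mathcal N_j$ as $y=fe_j+\tilde y$, where $f$ is the restriction of $y_j$ to $(\tau_j,\infty)$. By (8), the early part of $y_j$ is bounded in terms of the other components. For small $\gamma$, (3) therefore gives

$$
\|\tilde y\|\le O(\gamma)\|f\|,\qquad \|(I-P_j)y\|\le(1+O(\gamma))\,\gamma\|f\|. \tag{19}
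$$

Thus $y\mapsto f$ maps $\mathcal N_j$ isomorphically onto a closed subspace $\mathcal Y_j\subset L^2(\tau_j,\infty)$.

The isomorphism $R_{\mathrm l}:\mathcal M\to\bigoplus_jL^2(\tau_j,\infty)$ takes $\sum_j\mathcal N_j$ to the range of an operator on $\bigoplus_j\mathcal Y_j$. By (19), this operator differs from the inclusion by $O(\gamma)$. For small $\gamma$, the stability of the codimension and Lemma 1 give

$$
\sum_j\operatorname{codim}\mathcal Y_j=\operatorname{codim}\sum_j\mathcal N_j\le Z. \tag{20}
$$

Define $\mathcal V_jf=\mathcal V(fe_j)$ on $L^2(\tau_j,\infty)$, and let $n_j(r)$ be the number of its singular values exceeding $r$. Since $k_{jj}=0$, (8) yields

$$
\mathcal V_jf=(I-P_j)(R_{\mathrm e}y-\mathcal V\tilde y),\qquad y\in\mathcal N_j.
$$

Fix $\varepsilon>0$ and an operator $\mathcal V_\varepsilon$ of finite rank $r_\varepsilon$ with $\|\mathcal V-\mathcal V_\varepsilon\|\le\varepsilon$. On the subspace of $\mathcal Y_j$ where $\mathcal V_\varepsilon\tilde y=0$, (19) implies $\|\mathcal V_jf\|\le(1+O(\gamma+\varepsilon))\gamma\|f\|$. By the min-max principle,

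$$
\operatorname{codim}\mathcal Y_j+r_\varepsilon\ge n_j\big((1+O(\gamma+\varepsilon))\gamma\big). \tag{21}
$$

It remains to compute the asymptotics of $n_j$. Let $\mathcal If(t)=\int_{\tau_j}^tf$ on $(\tau_j,\tau_m)$. For $i>j$, integration by parts gives

$$
k_{ij}*f=c_{ij}\,\mathcal If+k_{ij}'*\mathcal If\quad\text{on }(\tau_j,\tau_i).
$$

The second terms form a compact operator composed with $\mathcal I$, so their $l$-th singular value is $o(1/l)$. The first terms have the total squared norm

$$
\sum_{i>j}\rho_{ij}^2\int_{\tau_{i-1}}^{\tau_i}|\mathcal If|^2\,\mathrm dt.
$$

Up to an isometry and an operator of finite rank, they form the direct sum of $\rho_{ij}$ times integration on an interval of length $h_i$. These summands have the singular values $\rho_{ij}h_i/(\pi(l-\frac12))$, $l\ge1$. Ky Fan's inequalities [6] now give $r\,n_j(r)\to\pi^{-1}\sum_{i>j}h_i\rho_{ij}$ as $r\to0$.

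Insert this into (20) and (21), let $\gamma\to0$, and then let $\varepsilon\to0$. □

*Proof of $\limsup\gamma N(\gamma)\le\kappa$.* Fix $\varepsilon\in(0,\tau_1)$. Implied constants may now depend on $\varepsilon$, but not on $\gamma$ or $\omega$.

*Step 1: Static feedback.* For bounded $f$, (7) gives

$$
\int_0^{\tau_j}f(\theta)\xi_j(\theta,t)\,\mathrm d\theta=\int_0^{\tau_j}\Big(f(r)y_j(t+r)-\sum_{l<j}f_l(r)y_l(t+r)\Big)\mathrm dr,
$$

where $f_l(r)=\int_r^{\tau_j}f(\theta)k_{jl}(\theta-r)\,\mathrm d\theta$ is Lipschitz and vanishes at $\tau_j$.

In the expression (7) for $\tilde u_i$, the value $y_j(t+r)$ is integrated against $k_{ij}(\tau_i-r)$. Add the above functionals to $\tilde u_i$ successively for $j=i-1,\dots,1$. Each time, let $f$ be the current kernel of $y_j$ multiplied by a Lipschitz cutoff that equals $1$ on $[0,\tau_j-\varepsilon]$ and $0$ from $\tau_j$ on. This defines a new input

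$$
\bar u_i(t)=y_i(t+\tau_i)-\sum_{j<i}\int_{-\varepsilon}^{\tau_i-\tau_j}g_{ij}(\theta)\,y_j(t+\tau_j+\theta)\,\mathrm d\theta.
$$

The kernels $g_{ij}$ are Lipschitz, with $g_{ij}(-\varepsilon)=0$ and $g_{ij}(\tau_i-\tau_j)=c_{ij}$. The feedback is strictly lower triangular, so the cascade remains finite-time stable.

In the frequency domain, $y=\Delta(I-\Gamma)^{-1}\bar u$, where $\Gamma$ is strictly lower triangular. Integration by parts and the Riemann–Lebesgue lemma give

$$
\Gamma_{ij}(\mathrm i\omega)=\int_{-\varepsilon}^{\tau_i-\tau_j}g_{ij}(\theta)e^{\mathrm i\omega\theta}\,\mathrm d\theta,\qquad \lim_{|\omega|\to\infty}|\omega\,\Gamma_{ij}(\mathrm i\omega)|=|c_{ij}|. \tag{22}
$$

*Step 2: All-pass functions.* With $\beta$ and $\mu$ from Lemma 9, let $b[h,\Omega](s)=\beta(\gamma s)^{\lceil\mu/\gamma\rceil}$. Set $\Omega_{ij}=\rho_{ij}+2\varepsilon$, $\Omega_0=\max\Omega_{ij}$ and

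$$
b_j=\prod_{i>j}b[h_i,\Omega_{ij}]\quad(1\le j\le m),\qquad b_0=b[\varepsilon,\Omega_0].
$$

Write $b_j(\mathrm ip/\gamma)=e^{-\mathrm i\vartheta_j(p)/\gamma}$. Each derivative of $\vartheta_j$ is bounded uniformly in $\gamma$. As $\Omega_{ij}$ is nonincreasing in $i$, there is a $\delta>0$, independent of $\gamma$, such that

$$
\vartheta_j'\ge\tau_i-\tau_j+\delta\ \text{ on }[-\Omega_{ij},\Omega_{ij}],\qquad \vartheta_0'\ge\varepsilon+\delta\ \text{ on }[-\Omega_0,\Omega_0]. \tag{23}
$$

*Step 3: Cross terms.* Choose even smooth cutoffs $0\le\chi_{ij}\le1$ that equal $1$ for $|p|\le\rho_{ij}+\varepsilon$ and vanish for $|p|\ge\Omega_{ij}$. Set

$$
F_{ij}(\mathrm i\omega)=\chi_{ij}(\gamma\omega)\,\Gamma_{ij}(\mathrm i\omega)\,b_j(\mathrm i\omega).
$$

The inverse Fourier transform of $F_{ij}$ at time $t$ is the integral against $g_{ij}(\theta)\,\mathrm d\theta$ of

$$
\frac1{2\pi\gamma}\int\chi_{ij}(p)\exp\Big(\frac{\mathrm i}\gamma\big[p(t+\theta)-\vartheta_j(p)\big]\Big)\mathrm dp.
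$$

For $t\le0$, the derivative of the bracket with respect to $p$ is at most $-(\delta+|t|)$ by (23). Three integrations by parts bound this expression by $O(\gamma^2)(\delta+|t|)^{-3}$. Integrating over $t\le0$ shows that $[F_{ij}]_-=O(\gamma^2)$ uniformly in $\omega$.

For $(b_0b_j)^*F_{ij}$, the bracket becomes $p(t+\theta)+\vartheta_0(p)$. Its derivative is at least $\delta+t$ for $t\ge0$. In the same way, $[(b_0b_j)^*F_{ij}]_+=O(\gamma^2)$. Consequently,

$$
U_{ij}:=-[F_{ij}]_++b_0b_j\big[(b_0b_j)^*F_{ij}\big]_+=-F_{ij}+O(\gamma^2).
$$

The function $U_{ij}$ is the orthogonal projection of $-F_{ij}$ onto $H^2\ominus b_0b_jH^2$, where $H^2$ is the Hardy space of the right half-plane. It is therefore a real, strictly proper rational function with the denominator of $b_0b_j$.

Complete these entries to a lower triangular matrix $U$ by $U_{jj}=b_j$, and apply $\bar u=Uv$. Column $j$ has a common Hurwitz denominator of degree $\deg b_0+\deg b_j$ and can be realized with that many states. The closed loop is an exponentially stable cascade. By Lemma 9, the order $N$ of the controller satisfies

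$$
\limsup_{\gamma\to0}\gamma N\le\sum_{j<i}\Big(\frac{h_i\Omega_{ij}}\pi+\varepsilon\Big)+m\Big(\frac{\varepsilon\Omega_0}\pi+\varepsilon\Big). \tag{24}
$$

*Step 4: Interaction.* The closed-loop transfer matrix $T=\Delta(I-\Gamma)^{-1}U$ is lower triangular, with $T_{jj}=e^{-s\tau_j}b_j$. Let $E_{ij}=(1-\chi_{ij}(\gamma\omega))\Gamma_{ij}$ for $i>j$, and $E_{ij}=0$ otherwise. Then $E=0$ for $|\omega|\le\varepsilon/\gamma$. At all other frequencies, both $E$ and $\Gamma$ are $O(\gamma)$. Since $(I-\Gamma)^{-1}$ is bounded,

$$
\Delta^{-1}T\operatorname{diag}(b_j^*)=(I-\Gamma)^{-1}\big(I-\Gamma+E+O(\gamma^2)\big)=I+E+O(\gamma^2).
$$

Fix $\omega$ and a nonzero column $j$ of $E$, and let $i$ be the first index with $E_{ij}\ne0$. Then $\gamma|\omega|>\rho_{ij}+\varepsilon$. By (22), the Euclidean norm of this column is at most

$$
\gamma\,\frac{\rho_{ij}+o(1)}{\rho_{ij}+\varepsilon},
$$

uniformly in $\omega$ as $\gamma\to0$. Hence (3) holds for all sufficiently small $\gamma$. The right-hand side of (24) tends to $\kappa$ as $\varepsilon\to0$. □

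## 5 Examples

**A single coupling term.** Let $m=2$, let the velocities be constant, and let the constant $a_{21}=a$ be the only nonzero entry of $A$. Integration along the characteristics gives

$$
y_2(t)=x_2(1,t-\tau_2)+c_{21}\int_0^{\tau_2-\tau_1}y_1(t-r)\,\mathrm dr,\qquad c_{21}=\frac{a\lambda_1^-}{\lambda_1^--\lambda_2^-}.
$$

Thus $V$ is $c_{21}$ times the integration operator. As $c_{21}(\tau_2-\tau_1)=a/\lambda_2^-$, its singular values are

$$
s_l=\frac{2|a|}{\pi\lambda_2^-\,(2l-1)}.
$$

For $a=\lambda_2^-$, Corollary 8 shows that the infimal interaction at order $N$ is $2/(\pi(2N+1))$. This is 63.7% for static feedback and 21.2% with one state. An interaction of 1% requires exactly 32 states.

The values $s_l$ do not depend on $\lambda_1^-$. As $\lambda_1^-\downarrow\lambda_2^-$, the input delay used in [9] becomes arbitrarily short, yet the number of ODE states needed to replace it stays the same.

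The performance of static feedback is also not monotone in the coupling strength. For $s_1=1$, no static feedback achieves an interaction below $1$. For the stronger coupling $s_1=\sqrt3$, one has $s_2=1/\sqrt3$, and static feedback achieves every level above $1/\sqrt3$.

**The example of [9].** There, $\lambda_1^\pm=2+z/2$, $\lambda_2^\pm=1+z$ and $Q_0=-I_2$, and the second row of $A(0)$ is $(0,0,\frac14,-2)$. Equation (17) gives $c_{21}=-\frac16$, and $\tau_2-\tau_1=\ln\frac{32}{25}$. By Theorem 10,

$$
N(\gamma)\sim\frac{\ln(32/25)}{6\pi\gamma}\approx\frac{0.0131}\gamma\qquad(\gamma\to0).
$$

No controller (2) of finite order reproduces the exact decoupling obtained in [9] for this system.

## 6 Concluding remarks

If the transport equations of [9] are replaced by ODE states, the achievable interaction is limited by the number of non-minimum-phase zeros that these states provide. For two groups and regular levels, an all-pass extension followed by static feedback is exactly optimal. For complete decoupling with $C^2$ coefficients, the cost is $(\kappa+o(1))/\gamma$ states. The infinite-dimensional controller state of [9] is therefore necessary for exact decoupling whenever one of the numbers (17) is nonzero.

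Two questions remain open. For three or more groups, Theorem 6 gives the exact number of zeros, but the exact order at a fixed level is not determined. Moreover, (3) concerns all frequencies, as does the exact decoupling in [9]. The least order under a band-limited specification is not addressed here.
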